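# Maximization with many nonnegative terms on adjacent edges: Spanning trees and forests

Claude

*Autonomous unpublished manuscript*

**Keywords:** Quadratic spanning tree polytope, binary quadratic programming, matroid rounding, approximation threshold

## Abstract

Buchheim and Klein described the spanning tree and forest polytopes with one quadratic term and proposed to handle many terms by intersecting these descriptions. We consider maximization problems whose product terms are connected and have nonnegative coefficients. For forests, the intersection can have an integrality gap linear in the number of vertices. We obtain constant guarantees by letting the terms share the subtour elimination constraints. On graphs of bounded degree, a tractable relaxation and a combinatorial algorithm lose nothing on an arbitrary linear part and retain a fraction $1/2-\varepsilon$ of the quadratic part. For connected monomials of degree at most $d$, the fraction is $1/d-\varepsilon$. Unless P = NP, no constant above $1/d$ can be achieved for all degree bounds. For connected quadratic terms on arbitrary graphs with a nonnegative linear part, we obtain the factor $1/5$. The main tool is a rounding theorem valid for every matroid. We also show that $1/2$ is the approximation threshold for maximizing the sum of squared degrees of a spanning tree.

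## 1. Introduction

A quadratic objective function usually destroys the tractability of a combinatorial optimization problem. Exact methods then depend on relaxations, and the standard linearization is a weak one, since it treats each product without regard to the combinatorial constraints.

Buchheim and Klein [5] proposed to determine the convex hull for a single product together with all constraints, and to impose the resulting inequalities for each product in turn. For spanning trees and forests, this hull is described by quadratic subtour elimination constraints [5], see also Fischer and Fischer [11]. The approach has since been extended to matroids with nested monomials [12] and to matchings [14,23]. Its purpose is to bound problems with many terms. This raises the question of how good such a bound is, and how good any efficiently computable bound can be.

We address this question for *connected* terms, which are products of adjacent edges. They define the adjacent-only quadratic spanning tree problem of Assad and Xu [3]. Its complexity is studied in [8] and exact algorithms are given in [18], while relaxations for general terms are developed in [9,21]. Throughout, we maximize and assume that the products have nonnegative coefficients. This corresponds to nonpositive quadratic costs in [5]. It is the only sign for which the new inequalities of [5] are needed in the one-term problem, and it is the sign used in the experiments of [5] on instances with only connected terms. To our knowledge, no constant-factor guarantee was known in this setting.

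We first observe that intersecting the one-term polytopes, or even all $k$-term polytopes, leaves a gap of order $n/k$ for forests on $n$ vertices. The reason is that many terms can each use up the slack of the same subtour constraint. Our relaxations make them share this slack.

Our main result concerns graphs of bounded degree and connected monomials of degree at most $d$. For an arbitrary linear part $c$ and a nonnegative nonlinear part $q$, we compute in polynomial time a spanning tree $T$ with

$$c(T)+q(T)\ \ge\ c(T^*)+\Big(\frac1d-\varepsilon\Big)\,q(T^*)\qquad\text{for every spanning tree }T^*. \tag{1}$$

We also give a tractable relaxation of the same quality, and both results hold for forests as well. The factor does not depend on the degree bound. It is optimal in this respect: the factor $1/d+\varepsilon$ is NP-hard to achieve for a sufficiently large degree bound, even if $c=0$. If we drop either the degree bound or connectedness, a guarantee of the form (1) becomes NP-hard for every positive constant.

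For connected quadratic terms on arbitrary graphs, we prove three further results. If $c\ge0$, there is a $1/5$-approximation, based on a tractable relaxation with gap at most $5$. If the quadratic coefficients depend only on a fixed number of edge types, as in changeover models, then (1) holds with the factor $1/4$. Finally, $1/2$ is the exact threshold for maximizing the sum of squared degrees of a spanning tree, a problem shown to be APX-hard by Orlovich et al. [17].

All positive results rest on a rounding theorem for matroids that preserves marginals and keeps prescribed groups of elements together. Swap rounding [7], in contrast, creates negative correlation. The closest earlier result is the rounding of Kleinberg and Tardos [15] as analyzed by Abraham et al. [1], which gives the same bound for assigning items to bidders, that is, for a partition matroid. It yields a $1/d$-approximation for welfare maximization with nonnegative hypergraph valuations of rank $d$. Our hardness proof shows that this ratio is NP-hard to improve for each $d\ge2$, which closes the gap left in [1].

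Several ingredients come from earlier work. Our inequalities have the form of Vande Vate's fractional matroid matching constraints [22] for groups of size two, and of Warme's hypergraph subtour constraints [24] for connected groups. The exchange argument is akin to the bridge lemma of Byrka et al. [6]. We also use the time-dependent objective of the distorted greedy method [13] and Baker's shifting technique [4]. The hardness construction follows Feige [10], with a soundness analysis adapted to a convex packing objective.

Section 2 fixes the notation, and Section 3 proves the rounding theorem. Section 4 contains the polyhedral results for forests and trees. Separation and algorithms are treated in Section 5 and hardness in Section 6. Section 7 lists what remains open.

## 2. Preliminaries

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices. Forests and trees are identified with their edge sets. We write $E[S]$ for the set of edges inside $S\subseteq V$, and $V(Q)$ for the set of end vertices of $Q\subseteq E$. The neighborhood of $v$ is $N(v)$, and $a^+:=\max\{a,0\}$.

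Let $\mathcal J$ be a family of edge sets of size at least two. We identify $J\in\mathcal J$ with the monomial $\prod_{e\in J}x_e$ of degree $|J|$, and call it *connected* if $J$ is a tree. Given rational vectors $c\in\mathbb R^E$ and $q\in\mathbb R^{\mathcal J}_{\ge0}$, we maximize $c(F)+q(F)$ over all forests or all spanning trees $F$, where

$$c(F):=\sum_{e\in F}c_e,\qquad q(F):=\sum_{J\in\mathcal J,\ J\subseteq F}q_J .$$

As $q\ge0$, the linearization variables only need upper bounds. The relevant polytopes are therefore

$$P_F:=\operatorname{conv}\big\{(x,y)\in\{0,1\}^{E}\times\{0,1\}^{\mathcal J}\ \big|\ x\text{ represents a forest},\ y_J\le x_e\text{ for all }e\in J\in\mathcal J\big\}$$

and its face $P_T:=\{(x,y)\in P_F\mid x(E)=n-1\}$. A point $(x,y)$ with $y\ge0$ lies in $P_F$ if and only if some random forest $F$ satisfies $\Pr[e\in F]=x_e$ for all $e\in E$ and $\Pr[J\subseteq F]\ge y_J$ for all $J\in\mathcal J$.

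The *$k$-term closure* consists of all $(x,y)$ with the following property. For every choice of at most $k$ monomials, some random forest has marginals $x$ and contains each chosen $J$ with probability exactly $y_J$. For $k=1$ and quadratic terms, this is the relaxation of [5].

**Example 2.1.** Let $G$ be the complete graph on the vertices $a,b,v_1,\dots,v_{n-2}$. Let $c=0$, and give each term $\{av_i,v_ib\}$ the coefficient $1$. Any two terms form a cycle, so the optimal value is $1$.

For $2\le k\le n-2$, assign the value $1/k$ to all terms and all their edges, and $0$ to the other edges. Given $k$ of the terms, select one of them uniformly at random, take both its edges, and take no edge of the other $k-1$. From each remaining term take at most one edge, each with probability $1/k$. The result is a forest with the required probabilities. Hence the $k$-term closure has value at least $(n-2)/k$, and the one-term closure has value at least $(n-2)/2$.

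## 3. A rounding theorem for matroids

In this section, $M$ is any matroid with ground set $E$ and rank function $r$. A *block* is a nonempty independent set. The *overlap* of a block $Q$ with a set $A\subseteq E$ is

$$\omega(Q,A):=|Q|+r(A)-r(Q\cup A)\ \ge 0 .$$

A *block packing* is a nonnegative vector $\lambda$, indexed by the blocks, such that

$$\sum_Q\lambda_Q\,\omega(Q,A)\le r(A)\qquad\text{for all }A\subseteq E. \tag{2}$$

For $\emptyset\ne J\subseteq E$, put $\lambda[J]:=\sum_{Q\supseteq J}\lambda_Q$, and abbreviate $\lambda[\{e\}]$ by $\lambda[e]$. Taking $A=\{e\}$ and $A=E$ in (2) gives $\lambda[J]\le1$ and $\sum_Q\lambda_Q\le|E|$.

**Lemma 3.1.** *If the blocks $Q_1,\dots,Q_k$ partition an independent set $I$, then giving each of them weight one defines a block packing.*

**Proof.** By submodularity,
$$\sum_i\big(r(Q_i\cup A)-r(A)\big)\ \ge\ r(I\cup A)-r(A)\ \ge\ |I|-r(A).$$
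This is (2), since $|I|=\sum_i|Q_i|$. □

The next theorem is an approximate converse. Its bound does not depend on the size of the blocks.

**Theorem 3.2.** *For every block packing $\lambda$, there is a random independent set $I$ such that*

$$\Pr[e\in I]=\lambda[e]\quad\text{for all }e\in E,\qquad \Pr[J\subseteq I]\ge\frac{\lambda[J]}{|J|}\quad\text{for all }\emptyset\neq J\subseteq E .$$

We derive this from an algorithm. An *objective* is a vector $f=(f_J)$, indexed by the nonempty subsets of $E$, with $f_J\ge0$ whenever $|J|\ge2$. Singletons may have coefficients of either sign. An objective is encoded by the list of its nonzero entries. Put $f(I):=\sum_{J\subseteq I}f_J$ and $\|f\|:=\sum_J|f_J|$.

Let $I$ be independent. The *price* of $e\in I$ is
$$p_e:=\sum_{J:\ e\in J\subseteq I}f_J .$$
A *move* is a pair $(Q,R)$ with $I\cap Q\subseteq R\subseteq I$ such that $(I\setminus R)\cup Q$ is independent. Its *gain* is $f(Q)-p(R)$. Given a family $\mathcal Q$ of blocks, a *best move* is a move of maximum gain subject to $Q\in\mathcal Q\cup\{\emptyset\}$. Finally, let $\Lambda:=|E|+1$.

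**Lemma 3.3.** *Let $I'=(I\setminus R)\cup Q$ for a best move $(Q,R)$. Then every block packing $\lambda$ supported on $\mathcal Q$ satisfies*

$$f(I')\ \ge\ f(I)+\frac1\Lambda\Big(\sum_Jf_J\,\lambda[J]-\sum_{J\subseteq I}|J|\,f_J\Big).$$

**Proof.** The sets $I\setminus R$ and $Q$ are disjoint, and any $J$ meeting both has $f_J\ge0$. Thus $f(I')\ge f(I\setminus R)+f(Q)$. Moreover,

$$f(I)-f(I\setminus R)=\sum_{J\subseteq I,\ J\cap R\neq\emptyset}f_J\ \le\ \sum_{J\subseteq I}|J\cap R|\,f_J=p(R).$$

Hence $f(I')\ge f(I)+g$, where $g$ is the maximum gain. The move $(\emptyset,\emptyset)$ shows $g\ge0$.

Sort $I=\{e_1,\dots,e_k\}$ by nonincreasing price, and let $A_i:=\{e_1,\dots,e_i\}$. For any block $Q$, let $R_Q$ consist of those $e_i$ that are spanned by $Q\cup A_{i-1}$. Then $(Q,R_Q)$ is a move. Exactly $r(Q\cup A_i)-|Q|$ elements of $A_i$ lie outside $R_Q$, so that

$$|R_Q\cap A_i|=\omega(Q,A_i).$$

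Put $\pi_i:=p_{e_i}^+$ and $\pi_{k+1}:=0$. By (2),

$$\sum_Q\lambda_Q\,p(R_Q)\ \le\ \sum_{i=1}^k(\pi_i-\pi_{i+1})\sum_Q\lambda_Q\,|R_Q\cap A_i|\ \le\ \sum_{i=1}^k(\pi_i-\pi_{i+1})\,i\ =\ p(I)-p(I^-),$$

where $I^-$ is the set of elements of negative price.

Now add up the gains of the moves $(Q,R_Q)$ with weights $\lambda_Q$ and the gain of $(\emptyset,I^-)$ with weight one. The total weight is at most $\Lambda$, and $g\ge0$. Therefore

$$\Lambda g\ \ge\ \sum_Q\lambda_Qf(Q)-p(I)\ =\ \sum_Jf_J\,\lambda[J]-\sum_{J\subseteq I}|J|\,f_J .\qquad\square$$

**Theorem 3.4.** *Let $f$ be an objective, $\mathcal Q$ a family of blocks, and $\delta>0$. With $\lceil\Lambda\ln(1+\|f\|/\delta)\rceil$ computations of a best move, each for an objective obtained by rescaling the coefficients of $f$ according to their degree, one can find an independent set $I$ with*

$$f(I)\ \ge\ \sum_Jf_J\frac{\lambda[J]}{|J|}-\delta \tag{3}$$

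*for every block packing $\lambda$ supported on $\mathcal Q$. If $f$ is rational, $\mathcal Q$ is listed explicitly, and $M$ is given by an independence oracle, the running time is polynomial in the input size and $\log(1/\delta)$.*

**Proof.** Let $t_0$ be the stated number of steps, and define objectives $f^t$ by

$$f^t_J:=\Big(1-\frac{|J|}{\Lambda}\Big)^tf_J .$$

Start with $I_{t_0}:=\emptyset$. For $t=t_0-1,\dots,0$, obtain $I_t$ from $I_{t+1}$ by a best move with respect to $f^t$. Return $I_0$. This procedure does not use $\lambda$.

For the analysis, fix $\lambda$ and put

$$\Phi_t(I):=\sum_Jf^t_J\Big(\mathbf 1_{J\subseteq I}-\frac{\lambda[J]}{|J|}\Big).$$

Lemma 3.3, applied to $f^t$, yields

$$\Phi_t(I_t)\ \ge\ \sum_Jf^t_J\Big(1-\frac{|J|}\Lambda\Big)\Big(\mathbf 1_{J\subseteq I_{t+1}}-\frac{\lambda[J]}{|J|}\Big)=\Phi_{t+1}(I_{t+1}).$$

Since $0\le\lambda[J]\le1$, we get $\Phi_0(I_0)\ge\Phi_{t_0}(\emptyset)\ge-e^{-t_0/\Lambda}\|f\|\ge-\delta$, which is (3).

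For fixed $Q$, maximizing the gain means keeping a subset of $I\setminus Q$ of maximum price that is independent in $M/Q$. The greedy algorithm does this. All coefficients $f^t_J$ have polynomial encoding length. □

**Proof of Theorem 3.2.** Take the convex hull of the vectors $(\mathbf 1_{J\subseteq I})_J$ over all independent sets $I$, and add the cone generated by the negative unit vectors of the coordinates with $|J|\ge2$. We have to show that this polyhedron contains $(\lambda[J]/|J|)_J$. Otherwise, a separating hyperplane gives an objective $f$ and some $\delta>0$ for which no independent set satisfies (3). This contradicts Theorem 3.4. □

**Remark 3.5.** We use two refinements of Theorem 3.4.

(a) Suppose the numbers $f_J$ and $f_J\lambda[J]/|J|$ have a common denominator at most $D$. Then (3) with $\delta=1/(2D)$ implies (3) with $\delta=0$. In all applications below, a bound $D$ of polynomial encoding length is known, so we omit the error term.

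(b) To obtain a base, add $2\|f\|+1$ to every singleton coefficient. If $\sum_e\lambda[e]=r(E)$, then (3) with $\delta=0$ for the modified objective forces $|I|=r(E)$. The added constants then cancel, and (3) holds for $f$.

## 4. Approximate polyhedral descriptions for spanning forests and trees

We return to the graphic matroid of $G$. For blocks that are trees, consider the *shared subtour elimination constraints*

$$\sum_Q\lambda_Q\,\big(|V(Q)\cap S|-1\big)^+\ \le\ |S|-1\qquad\text{for all }\emptyset\ne S\subseteq V. \tag{4}$$

**Lemma 4.1.** *Every $\lambda\ge0$ that is supported on trees and satisfies (4) is a block packing. The incidence vector of any partition of a forest into trees satisfies (4).*

**Proof.** Let $S_1,\dots,S_m$ be the components of $(V,A)$, and suppose the tree $Q$ meets $t$ of them. Then $r(Q\cup A)=r(A)+t-1$ and $|Q|=|V(Q)|-1$. Hence

$$\omega(Q,A)=|V(Q)|-t=\sum_i\big(|V(Q)\cap S_i|-1\big)^+ .$$

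Summing (4) over $S_1,\dots,S_m$ thus gives (2). For the second statement, apply Lemma 3.1 in the complete graph on $V$, with $A$ consisting of all pairs in $S$. □

**Example 4.2.** Let $\mathcal J$ consist of pairwise edge-disjoint connected quadratic terms. Give each term $J$ the weight $y_J$. Give each single edge $e$ the weight $x_e-y_J$ if it lies in a term $J$, and the weight $x_e$ otherwise. Then (4) becomes

$$x(E[S])+\sum_{\substack{\{uv,vw\}\in\mathcal J\\ u,w\in S,\ v\notin S}}y_{\{uv,vw\}}\ \le\ |S|-1 .$$

For a single term, this is the quadratic subtour elimination constraint of [5, Theorem 3.2]. For any number of such terms, Theorem 3.2 above shows that these inequalities, together with $x\ge0$ and $0\le y_J\le x_e$ for $e\in J$, imply $(x,y/2)\in P_F$. In Example 2.1, the set $S=\{a,b\}$ alone closes the gap.

### Connected monomials and bounded degree

When the monomials overlap, we use larger blocks. Let all monomials be connected and of degree at most $d$. Let $E^\circ$ be the set of edges occurring in them, and let $\Delta\ge2$ bound the maximum degree of $(V,E^\circ)$. The other edges of $G$ are unrestricted.

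For an integer $L\ge d$, let $\mathcal Q_L$ consist of all single edges of $G$ and all trees of radius at most $L$ in $(V,E^\circ)$ with at least one edge. The trees with a given center use at most $\Delta+\dots+\Delta^L\le\Delta^{L+1}$ different edges. Therefore

$$|\mathcal Q_L|\le|E|+n\,2^{\Delta^{L+1}} .$$

Let $R_L$ be the set of all $(x,y)$ with $y\ge0$ for which some $\lambda\ge0$, supported on $\mathcal Q_L$, satisfies (4) and

$$x_e=\lambda[e]\quad(e\in E),\qquad \Big(1-\frac{|J|-1}{L}\Big)y_J\le\lambda[J]\quad(J\in\mathcal J). \tag{5}$$

**Theorem 4.3.** *Let all monomials be connected and of degree at most $d$, and let $L\ge d$. Then $P_F\subseteq R_L$. Conversely, if $(x,y)\in R_L$, then $(x,y')\in P_F$ for*

$$y'_J:=\Big(\frac1{|J|}-\frac1L\Big)y_J .$$

*The same holds for $P_T$ if the equation $x(E)=n-1$ is added to $R_L$.*

**Proof.** Let $F$ be a forest. Choose a root in each component of $(V,F\cap E^\circ)$. For $s\in\{0,\dots,L-1\}$, mark all roots and all vertices whose depth is congruent to $s$ modulo $L$. Assign each edge of $F\cap E^\circ$ to the first marked vertex on the path from its upper end to the root, the upper end included.

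The edges assigned to a marked vertex form a tree lying within distance $L$ of that vertex. Together with the single edges of $F\setminus E^\circ$, these trees partition $F$ into members of $\mathcal Q_L$. Let $\lambda^F$ be the average of the incidence vectors of the $L$ partitions. It satisfies (4) by Lemma 4.1, and $\lambda^F[e]=\mathbf 1_{e\in F}$.

Consider a monomial $J\subseteq F$ whose top vertex has depth $h$. The upper ends of its edges have depths between $h$ and $h+|J|-1$. Unless $s$ is congruent to one of $h+1,\dots,h+|J|-1$, all its edges are assigned to the same vertex. Hence

$$\lambda^F[J]\ge1-\frac{|J|-1}{L}. \tag{6}$$

So every vertex of $P_F$ belongs to the convex set $R_L$.

Conversely, let $\lambda$ certify $(x,y)\in R_L$. By Lemma 4.1 and Theorem 3.2, some random forest has marginals $x$ and contains each $J$ with probability at least $\lambda[J]/|J|$. By (5), this is at least $y'_J$. Both implications leave $x$ unchanged, so they carry over to the face $P_T$. □

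### Connected quadratic terms and arbitrary degree

For large degrees, even the stars of $G$ are too numerous to list. We therefore describe a distribution of stars implicitly.

Think of a rooted forest, and let the symbol $0$ denote the parent of every root. For $v\in V$ and $b\in N(v)\cup\{0\}$, the variable $z_{vb}$ indicates that $b$ is the parent of $v$. For $u\in N(v)\setminus\{b\}$, the variable $z_{uvb}$ indicates that, in addition, $v$ is the parent of $u$. For distinct $u,w\in N(v)$, put

$$h_{uvw}(z):=z_{uvw}+z_{wvu}+\sum_{b\ne u,w}\min\{z_{uvb},z_{wvb}\}.$$

Set $x_{uw}:=0$ if $uw\notin E$. Let $R_*$ be the set of all $(x,y)$ for which some $z\ge0$ satisfies

$$x(E[S])\le|S|-1\qquad(\emptyset\neq S\subseteq V), \tag{7}$$

$$x_{uv}=z_{uv}+z_{vu},\qquad\sum_bz_{vb}=1,\qquad z_{uvb}\le z_{vb},\qquad\sum_{b\ne u}z_{uvb}=z_{uv}, \tag{8}$$

$$x_{uw}+\sum_{v\in N(u)\cap N(w)}(z_{uvw}+z_{wvu})\le1\qquad(u\ne w), \tag{9}$$

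$$0\le y_{\{uv,vw\}}\le h_{uvw}(z)\qquad(\{uv,vw\}\in\mathcal J). \tag{10}$$

The constraints (8) are imposed for all admissible indices. With one additional variable for each minimum, this is a linear system in $O(n^4)$ variables.

**Theorem 4.4.** *Let all monomials be connected and quadratic. Then $P_F\subseteq R_*$. Conversely, $(x,y)\in R_*$ implies $(\tfrac45x,\tfrac15y)\in P_F$.*

**Proof.** For a rooted forest, the indicated values of $z$ satisfy (8). Inequality (9) holds because the forest contains at most one path from $u$ to $w$. If it contains $uv$ and $vw$, then either one of $u,w$ is the parent of $v$ and the other is a child, or both are children. In each case $h_{uvw}(z)=1$. This proves $P_F\subseteq R_*$.

Now let $(x,y,z)$ be feasible. For each vertex $v$, draw a random star $Q_v$ as follows. Choose $b$ with probability $z_{vb}$, choose $\tau$ uniformly in $(0,z_{vb}]$, and put

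$$C_v:=\{u\in N(v)\setminus\{b\}\mid z_{uvb}\ge\tau\}.$$

Let $Q_v$ join $v$ to all vertices of $C_v$, and to $b$ if $b\ne0$. By (8),

$$\Pr[u\in C_v]=z_{uv},\qquad\Pr[uv\in Q_v]=x_{uv},\qquad\Pr[uv,vw\in Q_v]=h_{uvw}(z).$$

For $Q\ne\emptyset$, let $\mu_Q:=\sum_v\Pr[Q_v=Q]$. Then $\mu[e]=2x_e$ and $\mu[J]\ge y_J$ for $J\in\mathcal J$.

Let $\ell(S)$ be the left hand side of (4) for $\mu$. We claim that $\ell(S)\le\frac52(|S|-1)$. This is trivial for $|S|=1$. The stars $Q_v$ with $v\in S$ contribute exactly $2x(E[S])$ to $\ell(S)$. Moreover, (8) gives

$$\sum_{u\in S}\ \sum_{v\in N(u)\setminus S}z_{uv}\ \le\ |S|-x(E[S]). \tag{11}$$

*Case $|S|\ge3$.* For $v\notin S$ we have $(|V(Q_v)\cap S|-1)^+\le|C_v\cap S|$. Thus (11) and (7) yield

$$\ell(S)\le|S|+x(E[S])\le2|S|-1\le\tfrac52(|S|-1).$$

*Case $S=\{u,w\}$.* A vertex $v\notin S$ contributes only if it is a common neighbor of $u$ and $w$, and then it contributes $h_{uvw}(z)$. Bounding each minimum by the average of its arguments and using (8), we get

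$$h_{uvw}(z)\le\tfrac12(z_{uvw}+z_{wvu})+\tfrac12(z_{uv}+z_{wv}).$$

By (9) and (11),

$$\ell(S)\le2x_{uw}+\tfrac12(1-x_{uw})+\tfrac12(2-x_{uw})=\tfrac32+x_{uw}\le\tfrac52 .$$

This proves the claim. By Lemma 4.1, $\lambda:=\frac25\mu$ is a block packing. It satisfies $\lambda[e]=\frac45x_e$ and $\lambda[J]\ge\frac25y_J$, so Theorem 3.2 completes the proof. □

## 5. Separation routines and algorithms

To separate (4), we have to decide whether the function

$$S\ \mapsto\ |S|-\sum_Q\lambda_Q\,|V(Q)\cap S|+\sum_{Q:\ V(Q)\cap S\ne\emptyset}\lambda_Q$$

takes a value below $1$ on a nonempty set. It is the sum of a modular function and a coverage function, hence submodular. It can therefore be minimized in polynomial time over the sets containing a given vertex [20], see also [24]. The constraints (7) are a special case.

Consequently, linear optimization over $R_*$ takes polynomial time. The same is true for $R_L$ if $\Delta$ and $L$ are fixed. To construct good solutions in the latter case, no linear program is needed.

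**Theorem 5.1.** *Fix $d$, $\Delta$ and $\varepsilon>0$. Suppose that all monomials are connected and of degree at most $d$, and that their edges form a graph of maximum degree at most $\Delta$. For arbitrary $c$ and $q\ge0$, a spanning tree $T$ satisfying (1) can be computed in deterministic polynomial time. The same holds for forests.*

**Proof.** Let $L:=\max\{d,\lceil1/\varepsilon\rceil\}$. Apply Theorem 3.4 and Remark 3.5 to the family $\mathcal Q_L$ and the objective given by $c$ and $q$. For any $T^*$, the packing $\lambda^{T^*}$ from the proof of Theorem 4.3 is supported on $\mathcal Q_L$ and has denominator $L$. By (6), the sum in (3) is at least $c(T^*)+(1/d-1/L)\,q(T^*)$. □

The remaining three theorems of this section need no degree bound.

**Theorem 5.2.** *For connected quadratic terms with $q\ge0$ and arbitrary $c$, one can compute in polynomial time a forest $F$ with*

$$c(F)+q(F)\ge\tfrac45c(F^*)+\tfrac15q(F^*)\qquad\text{for every forest }F^*.$$

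*If $c\ge0$, this gives a $1/5$-approximation for both forests and spanning trees, and $R_*$ has integrality gap at most $5$.*

**Proof.** Maximize $\frac45c^\top x+\frac15q^\top y$ over $R_*$. In the proof of Theorem 4.4, each $Q_v$ takes $O(n^2)$ different values, so the packing $\lambda$ can be listed explicitly. Apply Theorem 3.4 to its support. If $c\ge0$, extending the resulting forest to a spanning tree does not decrease its value. □

**Theorem 5.3.** *Fix $k$. Let all terms be connected and quadratic with $q\ge0$. Suppose that the edges at each vertex $v$ are divided into at most $k$ given types, and that the coefficient of any pair $\{uv,vw\}$ depends only on $v$ and the two types. Then, for arbitrary $c$, one can compute in polynomial time a spanning tree $T$ with*

$$c(T)+q(T)\ge c(T^*)+\tfrac14q(T^*)\qquad\text{for every spanning tree }T^*.$$

**Proof.** Color the vertices of $T^*$ properly with two colors. For each color, the stars of $T^*$ at the vertices of that color partition $T^*$. The average $\lambda$ of these two partitions is a block packing with $\lambda[e]=\mathbf 1_{e\in T^*}$ and $\lambda[J]\ge\frac12$ for all terms $J\subseteq T^*$. By Theorem 3.4 and Remark 3.5, it suffices to compute a best move for $f^t$ when $\mathcal Q$ is the family of all stars.

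Enumerate the center $v$ of $Q$ and the number of its edges of each type. There are at most $n^{k+1}$ choices, and each fixes the quadratic part of $f^t(Q)$. Add a parallel copy of every edge at $v$ to the current forest $I$. Weight the copies by their singleton coefficients in $f^t$, and weight the edges of $I$ by their prices.

For this choice, a move of maximum gain corresponds to a maximum weight forest with the prescribed number of copies of each type. The chosen copies form $Q$, and the omitted edges of $I$ form $R$. After adding a large constant to the weights of the copies, this is a weighted intersection problem for a graphic and a partition matroid, which is solvable in polynomial time [20]. □

**Theorem 5.4.** *There is a polynomial time $1/2$-approximation for maximizing $\sum_v\deg_T(v)^2$ over the spanning trees $T$ of a connected graph.*

**Proof.** Replace every edge by two opposite arcs, regarded as parallel elements of a graphic matroid. Let $f_J:=2$ for each pair $J$ of arcs with a common tail, and $f_J:=0$ otherwise. An arc set with outdegrees $o_v$ then has value $\sum_vo_v(o_v-1)$. Let $\mathcal Q$ consist of all nonempty sets of arcs with a common tail. Best moves can be computed as in the preceding proof, with a single type.

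Orient an optimal tree $T^*$ away from one of its leaves. Let $o^*_v$ be the outdegrees, and put $Z:=\sum_vo^*_v(o^*_v-1)$. Then

$$\sum_v\deg_{T^*}(v)^2=\sum_v(o_v^*+1)^2-3=Z+4n-6 .$$

The sets of outgoing arcs partition $T^*$, so Theorem 3.4 yields an independent arc set of value at least $Z/2$. Extend it to an oriented spanning tree $T$ with outdegrees $o_v$ and indegrees $i_v$. Then

$$\sum_v\deg_T(v)^2\ \ge\ \sum_vo_v^2+\sum_vi_v^2\ \ge\ \frac Z2+2(n-1),$$

which exceeds half the optimal value. □

## 6. Hardness results

An instance of *label cover* consists of a simple bipartite graph with sides $A,B$ and edge set $H$, label sets $\Sigma_A,\Sigma_B$, and maps $\pi_{ab}:\Sigma_A\to\Sigma_B$ for $ab\in H$. All vertices of $A$ have degree $D_A$, and all vertices of $B$ have degree $D_B$. A labeling $\varphi$ of the vertices *satisfies* the edge $ab$ if $\pi_{ab}(\varphi(a))=\varphi(b)$.

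We use the following consequence of the PCP theorem [2] and parallel repetition [19], applied to the regular 3SAT instances of [10]. *For every $\eta>0$, there are constants $D_A,D_B,|\Sigma_A|,|\Sigma_B|$ for which it is NP-hard to distinguish instances where all edges can be satisfied from instances where no labeling satisfies more than $\eta|H|$ edges.*

**Lemma 6.1.** *For every integer $d\ge2$ and every $0<\varepsilon<1$, there is a constant $\kappa$ such that the following problem is NP-hard for arbitrarily large constants $s$. The input is a set $X$ of size $ms$ and a family $(S_v)_{v\in U}$ of $s$-element subsets of $X$, with every element in at most $\kappa$ of them. The task is to distinguish between two cases:*

*(i) Some $m$ of the sets partition $X$.*

*(ii) All pairwise disjoint sets $C_v\subseteq S_v$, $v\in U$, satisfy $\sum_v|C_v|^d\le(\frac1d+\varepsilon)\,ms^d$.*

**Proof.** Put $\delta:=\varepsilon/4$. Choose an integer $K\ge2$ such that $\theta:=1-1/K$ satisfies

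$$\frac1{K(1-\theta^d)}\le\frac1d+\delta .$$

This is possible because $K(1-\theta^d)\to d$ as $K\to\infty$. Let $\ell:=K/\delta^2$ and $\eta:=\delta/(K\ell)^2$. Take a label cover instance for this $\eta$, and let $N$ be any positive integer constant.

*Construction.* Let $\Gamma$ be the set of all tuples $g=(b;a_1,\dots,a_K)$, where $b\in B$ and the $a_i$ are neighbors of $b$, not necessarily distinct. With $[K]:=\{1,\dots,K\}$, put

$$X:=\Gamma\times[K]^{\Sigma_B}\times[N],\qquad U:=A\times\Sigma_A,\qquad m:=|A| .$$

Let $X_g$ be the set of elements with first entry $g$. For $i\in[K]$ and $\beta\in\Sigma_B$, define the *piece*

$$X(g,i,\beta):=\{(g,\xi,j)\in X\mid \xi_\beta=i\},$$

which has size $|X_g|/K$. For $v=(a,\alpha)$, let $S_v$ be the union of the pieces $X(g,i,\pi_{ab}(\alpha))$ over all $g=(b;a_1,\dots,a_K)$ and all $i$ with $a_i=a$.

These pieces are pairwise disjoint, and by regularity there are $K|\Gamma|/m$ of them. Hence all sets $S_v$ have size

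$$s=|X|/m=ND_AD_B^{K-1}K^{|\Sigma_B|}.$$

Each element lies in at most $\kappa:=K|\Sigma_A|$ sets. Note that $\kappa$ does not depend on $N$.

*Completeness.* If $\varphi$ satisfies all edges, the sets $S_{(a,\varphi(a))}$ use exactly the pieces $X(g,i,\varphi(b))$, $i\in[K]$, of each $X_g$, and each of them once. This gives (i).

*Soundness.* Suppose that no labeling satisfies more than $\eta|H|$ edges. Let $C_v\subseteq S_v$ be pairwise disjoint, and put $\rho_v:=|C_v|/s$. Then $\sum_v\rho_v\le m$. The indices with $\rho_v<\delta$ thus contribute at most $\delta m$ to $\sum_v\rho_v^d$. The lists

$$\mathcal L(a):=\{\alpha\in\Sigma_A\mid\rho_{(a,\alpha)}\ge\delta\}$$

have average size at most $1/\delta$.

Let $\rho(g,i,\alpha)$ be the fraction of the piece $X(g,i,\pi_{a_ib}(\alpha))$ that lies in $C_{(a_i,\alpha)}$. Each $\rho_v$ is the mean of $K|\Gamma|/m$ such numbers. By convexity,

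$$\frac1m\sum_{v:\ \rho_v\ge\delta}\rho_v^d\ \le\ \frac1{|\Gamma|}\sum_{g\in\Gamma}\operatorname{val}(g),\qquad \operatorname{val}(g):=\frac1K\sum_{i=1}^K\ \sum_{\alpha\in\mathcal L(a_i)}\rho(g,i,\alpha)^d . \tag{12}$$

For fixed $g$, the numbers $\rho(g,i,\alpha)$ measure pairwise disjoint subsets of $X_g$. Hence $\operatorname{val}(g)\le1$.

Call $g$ *good* if $\sum_i|\mathcal L(a_i)|\le\ell$ and the $K$ projected lists $\pi_{a_ib}(\mathcal L(a_i))$ are pairwise disjoint. For uniformly random $g$, each $a_i$ is uniform in $A$. By Markov's inequality, the first condition fails with probability at most $\delta$.

To bound failures of the second condition, label each $a\in A$ independently and uniformly from $\mathcal L(a)$, or arbitrarily if this list is empty. Label each $b\in B$ with the projected label of a uniformly random neighbor. For any $i\ne j$, the expected fraction of satisfied edges equals

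$$\Pr\big[\pi_{a_ib}(\varphi(a_i))=\pi_{a_jb}(\varphi(a_j))\big],$$

where $g$ is uniform in $\Gamma$. This probability is therefore at most $\eta$.

If $g$ meets the first condition and its projected lists at $i$ and $j$ intersect, then the conditional probability of this equality is at least $\ell^{-2}$. This includes the case $a_i=a_j$, where it is $1$. Such tuples thus form a fraction at most $\ell^2\eta$ of $\Gamma$. Summing over $i,j$, we see that the fraction of tuples that are not good is at most $\delta+K^2\ell^2\eta=2\delta$.

Now let $g$ be good. Among the numbers $\rho(g,i,\alpha)$ with $\alpha\in\mathcal L(a_i)$, add up those belonging to the same piece. Denote the resulting sums by $\tau_1\ge\tau_2\ge\cdots$. Then $K\operatorname{val}(g)\le\sum_j\tau_j^d$.

As $g$ is good, these pieces restrict pairwise different coordinates $\xi_\beta$. Any $t$ of them therefore cover exactly a fraction $1-\theta^t$ of $X_g$, so that

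$$\tau_1+\dots+\tau_t\ \le\ K(1-\theta^t)=1+\theta+\dots+\theta^{t-1}.$$

Since the numbers $\tau_j^{d-1}$ are nonnegative and nonincreasing, summation by parts gives $\sum_j\tau_j^{d-1}(\theta^{j-1}-\tau_j)\ge0$. Convexity gives

$$\theta^{d(j-1)}\ge\tau_j^d+d\,\tau_j^{d-1}(\theta^{j-1}-\tau_j).$$

Summing over $j$, we obtain $\sum_j\tau_j^d\le1/(1-\theta^d)$, and hence $\operatorname{val}(g)\le1/d+\delta$.

Together with (12), this shows

$$\frac1m\sum_v\rho_v^d\le\delta+2\delta+\Big(\frac1d+\delta\Big)=\frac1d+\varepsilon,$$

which is (ii). □

In the welfare problem of [1], items are assigned to bidders. Each bidder has nonnegative weights on sets of at most $d$ items and earns the weights of all sets that he or she receives completely.

**Theorem 6.2.** *Let $d\ge2$ and $\varepsilon>0$. There is a constant $\Delta$ such that each of the following problems is NP-hard to approximate with factor $1/d+\varepsilon$:*

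(a) *maximizing $q(F)$ over the forests, or over the spanning trees, of a graph of maximum degree at most $\Delta$, where all monomials are stars with $d$ edges and have coefficient $1$;*

(b) *for $d=2$, maximizing $\sum_v\deg_T(v)^2$ over the spanning trees of such a graph;*

(c) *maximizing welfare for nonnegative hypergraph valuations of rank $d$.*

**Proof.** We may assume $\varepsilon<1$. Apply Lemma 6.1 with $\varepsilon/2$ and a large constant $s$. Counting incidences shows $|U|\le\kappa m$.

Let $G$ be the bipartite incidence graph on $U\cup X$, made connected by a path through one vertex of $X$ from each component. Vertices of $U$ have degree $s$, and vertices of $X$ have degree at most $\kappa+2$. In case (i), the stars of the $m$ partitioning sets form a forest. Hence some spanning tree has $m$ vertices of degree $s$ in $U$.

In case (ii), let $F$ be any forest. Root its components, and let $C_v$ be the set of children of $v\in U$. These sets are pairwise disjoint and $\deg_F(v)\le|C_v|+1$. Therefore

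$$\sum_{v\in U}\deg_F(v)^d\ \le\ \Big(\frac1d+\frac\varepsilon2\Big)ms^d+\kappa md\,(s+1)^{d-1}. \tag{13}$$

For (a), take as monomials all sets of $d$ edges at a vertex of $U$. The optimal value is at least $m\binom sd$ in case (i). In case (ii), it is at most $1/d!$ times the right hand side of (13).

For (b), the optimal value is at least $ms^2$ in case (i). In case (ii), the vertices of $X$ add at most $ms(\kappa+2)^2$ to (13).

For (c), let bidder $v$ have weight $1$ on each $d$-element subset of $S_v$. The optimal welfare is at least $m\binom sd$ in case (i), and at most $(1/d+\varepsilon/2)\,ms^d/d!$ in case (ii).

In all three problems, the ratio of the two bounds tends to $1/d+\varepsilon/2$ as $s\to\infty$, since $\kappa$ is independent of $s$. □

It remains to explain the two structural assumptions of Theorem 5.1.

**Proposition 6.3.** *For every $\gamma>0$, it is NP-hard to compute a spanning tree $T$ with $c(T)+q(T)\ge c(T^*)+\gamma\,q(T^*)$ for all spanning trees $T^*$. This holds with $c,q\ge0$ in each of the following cases:*

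(a) *connected quadratic terms in graphs of unbounded degree;*

(b) *arbitrary quadratic terms in graphs of maximum degree three.*

**Proof.** Take a label cover instance with $\eta<\gamma$. For every vertex of $A\cup B$, create a path with one vertex for each of its labels. Join every label vertex to a common root by a *spoke*. For each $ab\in H$ and $\alpha\in\Sigma_A$, the spokes of $(a,\alpha)$ and $(b,\pi_{ab}(\alpha))$ form a term with coefficient $1$. Spokes have linear coefficient $0$, and path edges have linear coefficient $|H||\Sigma_A|+1$.

A tree $T$ with the stated guarantee contains all path edges, as each of them is worth more than all terms together. It thus contains exactly one spoke per path. Such trees correspond to labelings, and $q(T)$ counts the satisfied edges. If all edges can be satisfied, then $q(T)\ge\gamma|H|>\eta|H|$. This proves (a).

For (b), replace the root by a path with one spoke at each vertex, and give its edges the same large linear coefficient. □

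## 7. Conclusion

Descriptions that are exact for a fixed number of terms can be far from exact when they are intersected. Sharing the rank inequalities among groups of terms avoids this loss: in every matroid, a block packing can be rounded with exact marginals, while a monomial of degree $d$ keeps at least a fraction $1/d$ of its weight. For connected monomials with nonnegative coefficients on graphs of bounded degree, this identifies $1/d$ as the approximation threshold among factors independent of the degree bound.

Several questions remain open. For connected quadratic terms with $c,q\ge0$ on graphs of unbounded degree, we only locate the threshold between $1/5$ and $1/2$. Our guarantees do not cover products that are penalized. Finally, our bound on the size of $R_L$ is doubly exponential in $L$, and we have carried out no computational tests. The inequalities of Example 4.2 and the relaxation $R_*$ are the natural candidates for use in a branch-and-cut algorithm.
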